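# A Short Convergence Proof for the Riemannian Trust-Region Method with Backtracking Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the global convergence theorem of Yuan and Yan for a Riemannian trust-region method that backtracks along rejected steps. Suppose that the iterates lie in a compact set, the radii are bounded, the pullbacks have uniformly Lipschitz gradients, and the trial steps satisfy the usual decrease and descent conditions. The theorem states that $\liminf_{k\to\infty}\|\operatorname{grad}f(x_k)\|=0$ whenever $\sum_k 1/M_k=\infty$, where $M_k$ is one plus the largest norm of a model Hessian up to iteration $k$. The established proofs under this growth condition rest on a counting argument of Powell. We replace that argument by a nonnegative potential which, while the gradient stays away from zero, falls by a fixed multiple of $1/M_{k+1}$ at every iteration.

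**Keywords:** Riemannian optimization; trust-region method; line search; unbounded Hessian approximations; potential function

**MSC:** 90C30; 65K10; 90C26

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathcal M} f(x) \tag{1}$$

for a smooth function $f$ on a finite-dimensional Riemannian manifold $\mathcal M$. Eigenvalue problems and other matrix problems with orthogonality constraints have this form, and trust-region methods are a standard way to solve them [1,2].

A classical trust-region method discards a step that fails to reduce $f$. Nocedal and Yuan [3] proposed backtracking along such a step instead, and Yuan and Yan [4] carried this method over to manifolds. The convergence theorem of [4] (Theorem 3 there) allows the model Hessians $\mathcal H_k$ to be unbounded, provided that

$$\sum_{k=1}^{\infty}\frac1{M_k}=\infty,\qquad M_k:=1+\max_{1\le i\le k}\|\mathcal H_i\|. \tag{2}$$

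Convergence under (2) goes back to Powell [5]. If the gradient stays away from zero, the decrease of $f$ bounds the sum of $1/M_k$ over the successful iterations. The difficulty is to bound the sum over the others. Powell's method sorts the indices by the proportion of successes that precede them and estimates the two resulting classes separately. The later analyses known to us either quote his lemma or repeat this division [3,6–9]. The proof in [4] attempts a shortcut, which has a gap (see Section 4).

Our proof instead follows the quantity

$$C f(x_k)+w_k\Bigl(1+\log\frac{\Delta_k}{w_k}\Bigr),\qquad w_k=\frac{\nu}{M_k},$$

where $\Delta_k$ is the radius and $C,\nu$ are constants. Two earlier ideas lie behind it. Potentials that add a power of the radius to the objective are used for stochastic trust-region methods [10] and their deterministic counterparts [7]. Taking logarithms of the radius is the usual way to count unsuccessful iterations when the Hessians are bounded [11] (Lemma 2.3.1). To our knowledge, the logarithm with the varying weight $w_k$ has not been used for this purpose before. The paper makes two contributions:

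1. We prove the theorem of [4], with no additional hypothesis, from one lower bound on the radius and one telescoping inequality.
2. Under the same compactness, smoothness, radius and step assumptions, that inequality gives an explicit bound on how long the gradient can remain above a tolerance.

## 2. Preliminaries

**Definition 1** ([1]). *A retraction is a smooth map $R:T\mathcal M\to\mathcal M$ whose restriction $R_x$ to each tangent space satisfies $R_x(0)=x$ and $DR_x(0)=\mathrm{id}$.*

The pullback $\hat f_x=f\circ R_x$ is a function on the inner product space $T_x\mathcal M$. By the chain rule, $\nabla\hat f_x(0)=\operatorname{grad}f(x)$. No other geometry is needed.

We write $f_k=f(x_k)$ and $g_k=\operatorname{grad}f(x_k)$, and we omit base points from norms and inner products. The method stops if $g_k=0$, so we consider only iterations with $g_k\ne0$.

## 3. The Trust-Region Method with Backtracking

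Given a self-adjoint operator $\mathcal H_k$ on $T_{x_k}\mathcal M$, the trial step $d_k$ is a feasible approximate solution of

$$\min_{\|d\|\le\Delta_k}\ \phi_k(d)=\langle g_k,d\rangle+\tfrac12\langle d,\mathcal H_kd\rangle. \tag{3}$$

The predicted reduction and the reduction ratio are

$$p_k=-\phi_k(d_k),\qquad \rho_k=\frac{f_k-f(R_{x_k}(d_k))}{p_k}. \tag{4}$$

As in [4] (conditions (20) and (21)), the steps are required to satisfy

$$\min\{p_k,\,-\langle g_k,d_k\rangle\}\ \ge\ \beta\|g_k\|\min\Bigl\{\Delta_k,\frac{\|g_k\|}{\|\mathcal H_k\|}\Bigr\} \tag{5}$$

for a fixed $\beta\in(0,1]$, where $\|g_k\|/0=\infty$. Lemma 1 verifies this for truncated conjugate gradient steps and for exact minimizers. Since $p_k>0$, the step $d_k$ reduces $f$ exactly when $\rho_k>0$.

**Algorithm 1** (RTR-LS [4]). Choose $x_1\in\mathcal M$, $\Delta_1>0$, $0<\theta<1$, $0<c_2<c_3<1<c_1$ and $0<\alpha_1<\alpha_2<1$. For $k=1,2,\dots$, choose $\mathcal H_k$, compute $d_k$ satisfying (5), and proceed as follows.

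- **If $\rho_k\ge\theta$,** set $x_{k+1}=R_{x_k}(d_k)$ and take $\Delta_{k+1}\in[\Delta_k,c_1\Delta_k]$.
- **If $0<\rho_k<\theta$,** set $x_{k+1}=R_{x_k}(d_k)$ and take $\Delta_{k+1}\in[c_2\|d_k\|,c_3\Delta_k]$.
- **If $\rho_k\le0$,** generate steps $d_k^{(0)}=d_k,\ d_k^{(1)},\dots$ with
$$\alpha_1\le\frac{\|d_k^{(i+1)}\|}{\|d_k^{(i)}\|}\le\alpha_2,\qquad \frac{\langle g_k,d_k^{(i)}\rangle}{\|d_k^{(i)}\|}\le\frac{\langle g_k,d_k\rangle}{\|d_k\|}. \tag{6}$$
Stop at the first index $i_k$ with $f(R_{x_k}(d_k^{(i_k)}))<f_k$. Set $x_{k+1}=R_{x_k}(d_k^{(i_k)})$ and take $\Delta_{k+1}\in\{\|d_k^{(i_k)}\|,\ c_3\Delta_k\}$.

The second condition in (6) is the angle condition (33) of [4]. It holds with equality when the search stays on the ray through $d_k$. Our statement allows any update of $\mathcal H_k$, and it allows the radius to grow after an interior step, so it includes the method of [4].

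Call iteration $k$ *successful* if $\rho_k\ge\theta$, and put $q=\max\{c_3,\alpha_2\}<1$. The values $f_k$ decrease, and the update rules give

$$\Delta_k\le\Delta_{k+1}\le c_1\Delta_k\ \text{ if $k$ is successful},\qquad \Delta_{k+1}\le q\Delta_k\ \text{ otherwise}. \tag{7}$$

The subproblem solver analyzed in [4] can be written as follows, with the index $k$ dropped.

**Algorithm 2** (Truncated conjugate gradients [12]). Set $d^0=0$, $r_0=g$ and $\delta_0=-g$. For $j=0,1,\dots$:

- Let $t_j$ be the largest $t\ge0$ with $\|d^j+t\delta_j\|\le\Delta$ and $t\langle\delta_j,\mathcal H\delta_j\rangle\le\|r_j\|^2$.
- Set $d^{j+1}=d^j+t_j\delta_j$ and $r_{j+1}=r_j+t_j\mathcal H\delta_j$.
- Return $d^{j+1}$ if $\|d^{j+1}\|=\Delta$, if $r_{j+1}=0$, or if an inner stopping test holds. Otherwise set $\delta_{j+1}=-r_{j+1}+(\|r_{j+1}\|^2/\|r_j\|^2)\,\delta_j$.

The next lemma is classical in substance [3,12]. Its only role is to show that (5) can be met.

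**Lemma 1.** *The output of Algorithm 2 satisfies (5) with $\beta=1/2$. An exact minimizer of (3) satisfies (5) with $\beta=1/3$.*

**Proof.** Put $m=\min\{\Delta,\|g\|/\|\mathcal H\|\}$, and let $d=\sum_{j\le J}t_j\delta_j$ be the output of Algorithm 2. Every step before the last is an ordinary conjugate gradient step with positive curvature. Hence the standard relations

$$\langle r_i,r_j\rangle=\langle\delta_i,\mathcal H\delta_j\rangle=0,\qquad 0\le i<j\le J,$$

hold [12,13]. Since $g=r_0$, the recursion for $\delta_j$ gives $\langle g,\delta_j\rangle=-\|r_j\|^2$. Therefore

$$\langle d,\mathcal Hd\rangle=\sum_j t_j^2\langle\delta_j,\mathcal H\delta_j\rangle\le\sum_j t_j\|r_j\|^2=-\langle g,d\rangle.$$

As $t_0\ge m/\|g\|$, we obtain $-2\phi(d)\ge-\langle g,d\rangle\ge t_0\|g\|^2\ge\|g\|m$.

An exact minimizer $d$ has at least the same predicted reduction. By the optimality conditions [13] (Theorem 4.1), there is $\lambda\ge0$ such that $A=\mathcal H+\lambda I\succeq0$, $Ad=-g$ and $\lambda\|d\|=\lambda\Delta$. Thus $\lambda\Delta\le\|g\|+\|\mathcal H\|\Delta$, which gives $\|A\|\le3\|g\|/m$. Hence $-\langle g,d\rangle=\langle d,Ad\rangle\ge\|Ad\|^2/\|A\|\ge\|g\|m/3$. □

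### Convergence Analysis

We use the assumptions of [4], except that the retraction need not be of second order.

**Assumption 1.** *All iterates belong to a compact set $\mathcal K\subseteq\mathcal M$.*

**Assumption 2.** *There are constants $\Delta_{\max}$ and $L$ such that $\Delta_k\le\Delta_{\max}$ for all $k$ and, for each $x\in\mathcal K$, the map $\nabla\hat f_x$ is $L$-Lipschitz on the ball $\|s\|\le\Delta_{\max}$.*

We may take $L\ge1$, and we put $f_*=\min_{\mathcal K}f$. Integrating $\nabla\hat f_{x_k}$ along a segment gives

$$f(R_{x_k}(s))\le f_k+\langle g_k,s\rangle+\tfrac L2\|s\|^2,\qquad \|s\|\le\Delta_{\max}. \tag{8}$$

By (8), (6) and (5), any backtracking step $s=d_k^{(i)}$ that fails to reduce $f$ satisfies

$$\frac L2\|s\|\ \ge\ \frac{-\langle g_k,s\rangle}{\|s\|}\ \ge\ \frac{-\langle g_k,d_k\rangle}{\Delta_{\max}}\ >\ 0. \tag{9}$$

The trial lengths shrink geometrically, so each line search terminates.

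If $\liminf\|g_k\|>0$, there is $\varepsilon>0$ with $\|g_k\|\ge\varepsilon$ for all $k$. Condition (5) then gives

$$\min\{p_k,\,-\langle g_k,d_k\rangle\}\ge\beta\varepsilon\min\{\Delta_k,\varepsilon/M_k\}. \tag{10}$$

The following bound combines two familiar facts: short trust-region steps succeed (see, e.g., Theorem 2.2 of [7]), and rejected line-search steps are not too short (see, e.g., [14]).

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $\|g_k\|\ge\varepsilon>0$ for all $k$. Then there is $\nu\in(0,\varepsilon]$ such that $\Delta_k\ge\nu/M_k$ for all $k$.*

**Proof.** Put $\kappa=(1-\theta)\beta\varepsilon/L\le\varepsilon$. If $\|d_k\|\le\kappa/M_k$, then (10) gives $p_k\ge\beta\varepsilon\|d_k\|$, and (4) and (8) give

$$(1-\rho_k)p_k\le\tfrac12(L+\|\mathcal H_k\|)\|d_k\|^2\le LM_k\|d_k\|^2\le(1-\theta)\beta\varepsilon\|d_k\|\le(1-\theta)p_k,$$

so $k$ is successful.

An unsuccessful iteration therefore has $\Delta_k\ge\|d_k\|>\kappa/M_k$. If it accepts $d_k$, then $\Delta_{k+1}\ge c_2\kappa/M_k$. If it backtracks, let $s$ be the last rejected step. By (6), (9) and (10),

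$$\Delta_{k+1}\ge\min\{\alpha_1,c_3\}\,\|s\|\ge\frac{\kappa'}{M_k},\qquad \kappa':=\frac{2\min\{\alpha_1,c_3\}\,\beta\varepsilon\kappa}{L\Delta_{\max}}.$$

Set $\nu=\min\{\Delta_1,c_2\kappa,\kappa'\}$. Successful iterations do not reduce the radius, so $\Delta_{k+1}\ge\min\{\Delta_k,\nu/M_k\}$ for every $k$. Since $1\le M_k\le M_{k+1}$, the claim follows by induction. □

**Theorem 1** (Theorem 3 of [4]). *Let Assumptions 1 and 2 and the growth condition (2) hold. Then every infinite run of Algorithm 1 satisfies*

$$\liminf_{k\to\infty}\|\operatorname{grad}f(x_k)\|=0.$$

**Proof.** Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. With $\nu$ from Lemma 2, define

$$w_k=\frac{\nu}{M_k},\qquad V_k=w_k\Bigl(1+\log\frac{\Delta_k}{w_k}\Bigr).$$

Then $w_{k+1}\le w_k\le\Delta_k$, and so $V_k>0$. The function $w\mapsto w(1+\log(\Delta_k/w))$ increases on $(0,\Delta_k]$, because its derivative is $\log(\Delta_k/w)$. Hence

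$$V_{k+1}-w_{k+1}\log\frac{\Delta_{k+1}}{\Delta_k}=w_{k+1}\Bigl(1+\log\frac{\Delta_k}{w_{k+1}}\Bigr)\le V_k. \tag{11}$$

With $C=\log(c_1/q)/(\theta\beta\varepsilon)$, every iteration also satisfies

$$w_{k+1}\log\frac{\Delta_{k+1}}{q\Delta_k}\le C\,(f_k-f_{k+1}). \tag{12}$$

Indeed, if $k$ is unsuccessful, the left side is nonpositive by (7). If $k$ is successful, it is at most $w_k\log(c_1/q)$, while $f_k-f_{k+1}\ge\theta p_k\ge\theta\beta\varepsilon w_k$ by (10).

Adding (11) and (12), we see that the positive quantity $\Phi_k=C(f_k-f_*)+V_k$ satisfies

$$\Phi_{k+1}\le\Phi_k-\frac{\nu\log(1/q)}{M_{k+1}}. \tag{13}$$

Summing over $k$ gives $\sum_k1/M_k<\infty$, contrary to (2). □

The same inequality gives a quantitative statement.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\|g_k\|\ge\varepsilon>0$ for $1\le k\le K$. With the constants defined above,*

$$\sum_{k=1}^{K}\frac1{M_k}\le1+\frac{\Phi_1}{\nu\log(1/q)}.$$

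*As $\varepsilon\to0$ with the other data fixed, the sum is $O(\varepsilon^{-3})$. It is $O(\varepsilon^{-2})$ if $\Delta_{k+1}=c_3\Delta_k$ is chosen after every line search.*

**Proof.** The proofs of Lemma 2 for $k\le K$ and of (13) for $k<K$ involve only $g_1,\dots,g_K$. Summing (13) over $k<K$ gives the bound. Moreover,

$$\frac{\Phi_1}{\nu}=\frac{C(f_1-f_*)}{\nu}+\frac{1+\log(\Delta_1M_1/\nu)}{M_1},$$

where $C$ has order $\varepsilon^{-1}$ and $\nu$ has order $\varepsilon^2$. If $c_3\Delta_k$ is always chosen, then each line search is followed by $\Delta_{k+1}\ge c_2\kappa/M_k$. We may then take $\nu=\min\{\Delta_1,c_2\kappa\}$, which has order $\varepsilon$. □

For example, with the latter radius choice and $M_k=O(k^a)$ for some $0\le a<1$, we get $K=O(\varepsilon^{-2/(1-a)})$. This is the order obtained in [8] for Euclidean trust-region methods without line search.

## 4. Comparison with Earlier Proofs

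### 4.1. The Proof of Yuan and Yan

In [4], the bound $\Delta_k\ge\nu/M_k$ is reached for large $k$ through three asymptotic lemmas and a further case analysis. Lemma 2 gives it for all $k$, without limits or subsequences.

The final step in [4], at (64) and (65), asserts that the radii decay geometrically along the unsuccessful iterations. This overlooks the expansions that can occur between them. For instance, let the radii be $1,2,1,2,\dots$, with the odd iterations successful, $c_1=2$, $q=1/2$, $\nu=1$ and $M_k=k^2$. These sequences satisfy the preceding relations (59)–(63) of [4], but the radii of the unsuccessful iterations have an infinite sum. That step therefore needs a replacement, such as Powell's lemma or inequality (11).

### 4.2. Powell's Counting Argument

The shortest complete route previously known to us combines a radius bound such as Lemma 2 with Powell's lemma [5], stated as Lemma 3.3 in [7]. After summability over the successful iterations has been established, the counting argument runs as follows. A recent account is in Lemmas 3.12 and 3.13 of [9].

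1. Choose an integer $\tau$ with $c_1q^{\tau-1}<1$, and count the successes up to each index $k$.
2. Divide the indices into two classes, according to whether this count is at least $k/\tau$.
3. Prove by a counting comparison that the sum of $1/M_k$ over the first class is at most $\tau$ times the sum over the successes.
4. For the second class, multiply all earlier radius updates and compare with a geometric series.

The single line (11) replaces these four steps. It involves only two consecutive iterations, and it needs no auxiliary integer, counting function or second series.

Inequality (11) also loses no generality, since it uses only $0<w_{k+1}\le w_k\le\Delta_k$. If $\Delta_{k+1}\le c_1\Delta_k$ on a set $\mathcal J$ and $\Delta_{k+1}\le q\Delta_k$ off it, then summing (11) gives

$$\log(1/q)\sum_{k\notin\mathcal J}w_{k+1}\le V_1+\log c_1\sum_{k\in\mathcal J}w_k.$$

Thus $\sum_{k\in\mathcal J}w_k<\infty$ implies $\sum_k w_k<\infty$, which is Powell's lemma itself.

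## 5. Conclusions

Under Assumptions 1 and 2 and the growth condition (2), the convergence of RTR-LS follows from a lower bound on the radius and the potential inequality (13). A contraction lowers the weighted logarithm of the radius, and an expansion is paid for by the decrease of the objective. Growth of the model Hessians can only lower the potential, so no count of past successes is required.
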